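# The "progressive mixture" bound by rotation of the test set

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We give a short proof of the Kullback–Leibler oracle inequality for the progressive mixture estimator, in the exchangeable regression framework of G. Blanchard (1999). The inequality between the arithmetic and geometric means, multiplied over the rotations of the test set, shows that the leave-one-out likelihood of the estimator is at least the mixture likelihood. The theorem follows by taking one expectation. The same lines prove the bound for regression trees with a data-dependent prior.

RÉSUMÉ. – Nous démontrons brièvement l'inégalité d'oracle satisfaite par le mélange progressif pour un échantillon échangeable. L'inégalité arithmético-géométrique, appliquée à toutes les rotations de l'échantillon de test, fournit une borne déterministe dont il suffit de prendre l'espérance du logarithme. Le même argument traite les arbres de régression munis d'une loi a priori dépendant des données.

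## 1. INTRODUCTION

The progressive mixture estimator, due to Barron [3] (see also Yang and Barron [14]) and independently to Catoni [5], averages the Bayesian predictions obtained from subsamples of increasing size. Blanchard [4] adapted it to regression. His main theorem [4, Theorem 1] bounds its Kullback–Leibler risk, for any exchangeable sample, by the risk of any model $m$ plus $L^{-1}\log(1/\pi(m))$. Here $\pi$ is the prior and $L$ is the size of the test set.

The proofs known to us follow Barron's chain rule argument. This includes the later proofs for independent data by Juditsky, Rigollet and Tsybakov [12] and Audibert [1], and the concise version in [2, Appendix D]. One bounds the risk by an average of $L$ auxiliary risks. One then relabels the data separately in each of them to obtain a sequential prediction problem, and sums the sequential losses by the chain rule.

We show that this passage through sequential prediction is unnecessary. The estimator is an average of $L$ fractions whose denominators are, up to one fixed rotation of the data, its own numerators, the last one excepted. A product over all rotations therefore cancels them.

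Section 2 contains the theorem and its proof. Section 3 applies the argument to the data-dependent prior of [4]. Section 4 compares it with earlier work and says which ideas are borrowed.

## 2. THE PROGRESSIVE ESTIMATOR AND ITS RISK

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, take values in a product $\mathcal X\times\mathcal Y$ of Borel spaces, with joint law $P_N$. Fix $1\le L\le N$. We call $z_1^L$ the test set and $E=z_{L+1}^N$ the estimation set. The rotation of the test set is the map

$$S(z_1,\dots,z_N)=(z_2,\dots,z_L,z_1,\;z_{L+1},\dots,z_N).$$

We assume throughout that $P_N$ is invariant under $S$, as every exchangeable law is. The risk of an estimator $Q(dy_1\mid x_1,z_2^N)$ is

$$R(Q)=\mathbb E\,H\big(P_N(Y_1\in\cdot\mid X_1,Z_2^N),\;Q(\cdot\mid X_1,Z_2^N)\big)\in[0,+\infty],$$

where $H$ is the Kullback–Leibler divergence.

We are given a countable family of estimators $Q_m^E(dy\mid x)$, $m\in\mathcal M$, built on $E$, and a prior $\pi$ on $\mathcal M$. Models of prior weight zero play no role and are discarded. Let $q_m^E(y\mid x)$ be densities with respect to a common dominating kernel $\mu^E(dy\mid x)$, for instance $\sum_m\pi(m)Q_m^E$. (A density of one probability kernel with respect to another, on a Borel space, can always be chosen jointly measurable [6, V.58].) We regard

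$$q_m=q_m^E(y_1\mid x_1),\qquad a_M=\sum_{m\in\mathcal M}\pi(m)\prod_{i=1}^M q_m^E(y_i\mid x_i)\quad(0\le M\le L)$$

as functions of $z_1^N$. Thus $a_0=1$, the function $a_M$ is the mixture likelihood of $z_1^M$, and $a_{M-1}\circ S$ is that of $z_2^M$. The progressive mixture estimator $Q_\pi$ of [4, Eqs. (1) and (2)] has density

$$q_\pi=\frac1L\sum_{M=1}^L\frac{a_M}{a_{M-1}\circ S}. \tag{1}$$

Where a denominator is zero or infinite, $Q_\pi$ may be defined arbitrarily.

We first check that null sets and infinite values cause no trouble. Suppose that some model $m$ has finite risk, the only case of interest. The true conditional law of $Y_1$ is then almost surely absolutely continuous with respect to $Q_m^E(\cdot\mid X_1)$. So it has a $\mu^E$-density $p=p(y_1\mid x_1,z_2^N)$, and both $p$ and $q_m$ are almost surely positive and finite. This has two consequences.

(a) *Almost surely $0<a_M<\infty$ for all $M$.* Positivity follows from $a_M\ge\pi(m)\prod_{j=0}^{M-1}q_m\circ S^j$. Finiteness follows by induction from $\int a_M\,\mu^E(dy_1\mid x_1)=a_{M-1}\circ S$, the invariance of $P_N$, and the existence of $p$.

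(b) *An estimator with density $q$ has risk $\mathbb E\log(p/q)$, and the negative part of $\log(p/q)$ is integrable.* The formula is the definition of $H$. The negative part is at most $q/p$, whose expectation is at most $1$.

THEOREM 1 ([4, Theorem 1]). – *If $P_N$ is exchangeable, or merely invariant under $S$, then*

$$R(Q_\pi)\le\inf_{m\in\mathcal M}\Big\{R(Q_m)+\frac1L\log\frac1{\pi(m)}\Big\}. \tag{2}$$

*Proof.* – Fix $m$ with $R(Q_m)<\infty$ and put $u=a_0a_1\cdots a_{L-1}$. The arithmetic mean (1) is at least the geometric mean of its terms, so almost surely

$$q_\pi^L\ge a_L\,\frac{u}{u\circ S}. \tag{3}$$

Write $\langle f\rangle=\prod_{j=0}^{L-1}f\circ S^j$ for the product of $f$ over all rotations, and take this product in (3). The fraction disappears because $S^L$ is the identity. Since $a_L\circ S=a_L$, what remains is $\langle q_\pi\rangle^L\ge a_L^L$. Hence

$$\langle q_\pi\rangle\;\ge\;a_L\;\ge\;\pi(m)\,\langle q_m\rangle, \tag{4}$$

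the right-hand side being one term of the sum $a_L$. Therefore

$$\log\langle p/q_\pi\rangle\le\log\langle p/q_m\rangle+\log\frac1{\pi(m)}.$$

By (b) and the invariance of $P_N$, the expectation of this inequality is $L\,R(Q_\pi)\le L\,R(Q_m)+\log(1/\pi(m))$. □

*Remark.* – Inequality (4) is deterministic: it holds at every sample where the $a_M\circ S^j$ are positive and finite. Place the test examples on a circle and predict each label from the other examples, read in circular order. Then (4) says that these $L$ predictions have a total likelihood at least equal to that of the Bayesian mixture. For $L=2$, with $A=a_1$, $B=a_1\circ S$ and $C=a_2$, this is just

$$\frac{A+C/B}{2}\cdot\frac{B+C/A}{2}=C+\frac{(AB-C)^2}{4AB}\ge C.$$

## 3. APPLICATION TO TREES WITH A DATA-DEPENDENT PRIOR

Since (4) concerns one sample and its rotations, the prior may depend on features of the inputs that rotation leaves unchanged. This is the situation of [4, Section 5].

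Let $\mathcal X=\mathbb R^d$, and let $\mathcal Y$ be finite, with the counting measure. A model is a pair $m=(\tau,A)$. Here $\tau$ is a finite binary tree whose internal nodes each have two children and carry a coordinate index $k$. The family $A$ assigns to each internal node a real threshold $t$, and the node asks whether $x^k<t$. We write $|\partial\tau|$ for the number of leaves, and we fix a prior $\pi$ on the countable set of all $\tau$.

Each choice of $A$ determines a map $\sigma$ from $\{x_1,\dots,x_N\}$ to the leaves of $\tau$. Let $\Delta^\tau$ be the finite set of maps so obtained. As in [4], the distributions $Q_m^E(\cdot\mid x_i)$ are taken to depend on $A$ only through $\sigma$, and are then written $Q_{\tau,\sigma}^E(\cdot\mid x_i)$. This holds, for example, when a Laplace estimator is used in each leaf. Put

$$\tilde a_M=\sum_\tau\frac{\pi(\tau)}{|\Delta^\tau|}\sum_{\sigma\in\Delta^\tau}\;\prod_{i=1}^M Q_{\tau,\sigma}^E(y_i\mid x_i),\qquad \widetilde Q_\pi(y_1\mid x_1,z_2^N)=\frac1L\sum_{M=1}^L\frac{\tilde a_M}{\sum_{y_1}\tilde a_M}.$$

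This is the estimator of [4, Eq. (9)].

THEOREM 2 ([4, Theorem 3]). – *If $P_N$ is exchangeable, or merely invariant under $S$, then*

$$R(\widetilde Q_\pi)\le\inf_{m=(\tau,A)}\Big\{R(Q_m)+\frac1L\log\frac1{\pi(\tau)}+\frac{|\partial\tau|\log(N+1)}{L}\Big\}.$$

*Proof.* – Fix $m=(\tau,A)$ with $\pi(\tau)>0$ and finite risk, and put $w=\pi(\tau)(N+1)^{-|\partial\tau|}$. A threshold on a given coordinate splits $N$ points in at most $N+1$ ways, and $\tau$ has fewer internal nodes than leaves. So $\pi(\tau)/|\Delta^\tau|\ge w$, and almost surely

$$1\ge\tilde a_M\ge w\prod_{i=1}^M Q_m^E(y_i\mid x_i)>0.$$

The rotation changes neither $E$ nor the set $\{x_1,\dots,x_N\}$. Hence $\sum_{y_1}\tilde a_M=\tilde a_{M-1}\circ S$, and $\widetilde Q_\pi$ has the form (1). Moreover $\tilde a_0=1$, $\tilde a_L\circ S=\tilde a_L$ and $\tilde a_L\ge w\langle q_m\rangle$. The proof of Theorem 1 used no other property of the $a_M$, so it applies with $w$ in place of $\pi(m)$. □

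## 4. DISCUSSION

In our notation, the usual proof of (2) has four steps.

1. By concavity of the logarithm, bound $R(Q_\pi)$ by the mean of the risks of the $L$ terms of (1).
2. In the $M$th risk, use a permutation depending on $M$ to replace $a_M/(a_{M-1}\circ S)$ by the sequential predictor $a_M/a_{M-1}$.
3. Add the sequential losses by the chain rule.
4. Bound $a_L$ from below by one of its terms.

Steps 1 and 4 are Barron's and Catoni's, and we keep them, the first in the pointwise form (3). Steps 2 and 3 are together replaced by the identity $\langle u\circ S\rangle=\langle u\rangle$, which says that a product does not depend on the order of its factors. The sequential predictors and the auxiliary risks disappear. No logarithm of an intermediate quantity is integrated, so the only expectations in the proof are the two risks in the statement.

The usual proof is already short, and the cancellation of $u$ does the work that the chain rule did there. We claim a simpler route rather than a new principle. The route also yields the pointwise inequality (4) for the estimator itself, whereas step 2 is an equality in law only.

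The derivation of a risk bound from a deterministic leave-one-out bound is a classical device; see Haussler, Littlestone and Warmuth [10] and Forster and Warmuth [8]. Blanchard, following Catoni, uses it for the Laplace estimator [4, Theorem 2], though not for the progressive mixture. Høgsgaard, Rebeschini and Wegel [11] recently applied it to exponential weights without Cesàro averaging. Their result concerns a different estimator and requires a bounded, Lipschitz and strongly convex loss, so it does not cover (2).

The closest relative of (4) that we know is the identity of Fong and Holmes [7], which writes $\log a_L$ as a sum of exhaustive cross-validation scores. Combined with Jensen's inequality, it gives the logarithm of (4) after averaging over all $L!$ orderings of the test set. We are not aware of an earlier statement of (4) for a single circular order, or of its use to prove (2).

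Finally, it is known that Cesàro averages of predictors can be analysed under stationarity instead of exchangeability; see Morvai, Yakowitz and Algoet [13] and Han, Jana and Wu [9, Lemma 6]. The proof in [9] shifts each term by a different amount and then applies the chain rule. We therefore claim no novelty for weakening the hypothesis of exchangeability.
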